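# Which Eigenpairs Can a Coupled Learning Rule Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled learning rules for principal component analysis (PCA) and singular value decomposition (SVD) can be derived from Newton's zero-finding method. The exact Newton flow is attracted by every eigenpair, and a particular one is selected by approximating the Jacobian. We ask which selections are possible, where "selected" means linearly stable. Consider PCA rules which keep one vector and one scalar estimate, depend rationally on the covariance matrix, and make the same selection for almost all covariance matrices. In dimension $n\ge4$ there are exactly six non-empty selections: the principal eigenpair, the minor eigenpair, both of these, the odd-numbered eigenpairs, the even-numbered eigenpairs, and all eigenpairs. The list is the same for every smooth constraint transversal to the radial direction, and also for SVD. We then admit arbitrary auxiliary variables in online PCA rules, i.e. rules affine in the covariance matrix. Suppose that all linearly stable stationary points represent the $k$-th eigenpair and can be continued along paths of covariance matrices with distinct eigenvalues. With $\kappa=\min\{k,n+1-k\}$, the least possible number of state variables is then of order $\kappa n$. For $\kappa=o(n)$ it is $(1-o(1))\kappa n$, so in this range deflation is asymptotically optimal among such rules.

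## 1 Introduction

A coupled PCA learning rule is a system of ordinary differential equations for an eigenvector estimate $w\in\mathbb R^n$ and an eigenvalue estimate $\lambda$ (Möller and Könies, 2004). Möller (2020) derives such rules from the Newton flow

$$\dot z=-\Big(\frac{\partial f}{\partial z}\Big)^{-1}f(z),\qquad z=(w,\lambda),\qquad f(z)=\begin{pmatrix}Cw-\lambda w\\ g(w)\end{pmatrix}.\tag{1}$$

Here $C$ is the covariance matrix and $g(w)=0$ is a constraint, such as unit length or unit sum. If $C$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$, every zero point of $f$ attracts the flow (1). The desired one is singled out when the Jacobian is replaced by an approximation valid in its vicinity. This works for the principal and for the minor eigenpair. Coupled SVD rules are obtained in the same way (see also Kaiser et al., 2010).

For an interior eigenpair, the known rules use further vector estimates. Deflation (Sanger, 1989) estimates all preceding eigenvectors, and so does the coupled rule for an arbitrary eigenpair by Möller (2022). Likewise, dynamics whose stable points are the saddles of a given index carry one auxiliary vector per unstable direction (E and Zhou, 2011; Yin et al., 2019) or the corresponding projector (Hu and Grazioli, 2026). These works show that the additional estimates are sufficient. We are not aware of a result on their necessity. Impossibility theorems for root finders, such as that of McMullen (1987), concern global convergence rather than the choice among the roots.

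This leaves two questions:

1. Which sets of eigenpairs can be selected by *some* replacement of the Jacobian in (1), under *some* constraint?
2. If the $k$-th eigenpair alone cannot be selected in this way, how many auxiliary variables does an online rule need?

Theorem 1 answers the first question for all rules rational in $C$: only six sets occur. In particular, for $n\ge4$ no such rule selects a single interior eigenpair. Theorem 3 gives the same answer for SVD. Theorem 2 and its corollary answer the second question, up to a constant factor, for rules whose stable stationary point can follow a changing covariance matrix. For $k=o(n)$ they also determine the leading constant. The rules are not assumed to be gradient flows or to have any symmetry.

## 2 Sign-Pattern Framework

We write $\mathrm{Sym}_r$ for the real symmetric $r\times r$ matrices and $n_+(B)$ for the number of positive eigenvalues of $B$. A symmetric matrix is *simple* if its eigenvalues are distinct and non-zero. It is *regular* if it is simple and positive definite. The *index* of an eigenpair is its position in descending order of the eigenvalues.

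Throughout, an *attractor* of a rule $\dot z=F(z,C)$ is a stationary point at which all eigenvalues of $J=\partial F/\partial z$ have negative real part. By the Routh–Hurwitz criterion, an $N\times N$ matrix $J$ has this property exactly if

$$H_1(J)>0,\ \dots,\ H_N(J)>0,\tag{2}$$

where the $H_l$ are fixed polynomials in its entries. What matters below is that (2) is a conjunction of polynomial inequalities.

A sign vector $s\in\{\pm1\}^r$ defines the open orthant $\{x: s_ix_i>0\text{ for all }i\}$. Sign vectors are multiplied entrywise.

**Lemma 1.** *Let finitely many non-zero polynomials on $\mathbb R^r$ be non-negative near the origin in the orthants $s,s',s''$. Then the orthant $ss's''$ contains points arbitrarily close to the origin at which all of them are positive.*

*Proof.* Choose $\alpha_1,\dots,\alpha_r>0$ linearly independent over $\mathbb Q$. For a sign vector $e$, put $x_i=e_it^{\alpha_i}$. As $t\downarrow0$, each polynomial is dominated by a single monomial $cx^\beta$, which does not depend on $e$. Its sign for small $t$ is therefore $\operatorname{sgn}(c)\,e^\beta$. This equals $+1$ for $e=s,s',s''$. Multiplying the three equations shows that it equals $+1$ for $e=ss's''$. ∎

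Lemma 1 is an elementary case of Bröcker's fan criterion for basic semialgebraic sets (Bröcker, 1991; Andradas et al., 1996).

To apply it, we parametrize the matrices with a prescribed eigenpair. Let $\omega\in\mathbb R^n$ be a smooth local coordinate for pairs consisting of a line in $\mathbb R^n$ and a number $\lambda>0$. Let $Q(\omega)$ be a smooth orthogonal matrix whose first column spans the line. We put

$$C(\omega,B)=\lambda I+Q\begin{pmatrix}0&0\\0&B\end{pmatrix}Q^\top,\qquad B\in\mathrm{Sym}_{n-1}.\tag{3}$$

For non-singular $B$, the prescribed eigenpair has index $1+n_+(B)$. The map (3) is then a local diffeomorphism, since an eigenpair of multiplicity one depends smoothly on the matrix.

Each impossibility proof consists of the following steps:

1. Fix a state $z$ and vary the data matrix so that $z$ remains stationary.
2. Move several other eigenvalues close to $\lambda$.
3. Identify three sign patterns of their differences from $\lambda$ for which $z$ must be an attractor.
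4. Conclude from (2) and Lemma 1 that $z$ is an attractor for a fourth pattern.

## 3 PCA

### 3.1 PCA without Auxiliary Estimates

Let $n\ge2$. A *transversal constraint* is a $C^2$ function $g$ with a non-empty zero set on which $w^\top\nabla g\ne0$. Unit length and unit sum are examples.

A rule $\dot z=F(z,C)$ for $z=(w,\lambda)$ is *rational* if $F=\tilde F/q$, where the vector $\tilde F$ and the scalar $q$ are polynomials in $C$ with coefficients that are $C^1$ functions of $z$. This includes the exact flow (1), the PCA rules of Möller (2020), and rules containing $C^{-1}$.

The rule *selects* $S\subseteq\{1,\dots,n\}$ if the following holds for almost every positive definite $C$: the denominator is non-zero at all zero points of $f$, and a zero point is an attractor exactly if its index lies in $S$.

**Theorem 1.** *Fix a transversal constraint. A non-empty set $S$ is selected by some rational rule if and only if it is one of*

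$$\{1\},\quad\{n\},\quad\{1,n\},\quad\{\text{odd indices}\},\quad\{\text{even indices}\},\quad\{1,\dots,n\}.\tag{4}$$

*Proof of necessity.* By transversality, an open set of lines meets the constraint surface. By Fubini's theorem, we can choose $\omega$ with such a line so that the selection property holds for almost every $B$ with $C(\omega,B)$ positive definite. Fix a corresponding zero point $z$.

The polynomial $\tilde F(z,C(\omega,B))$ vanishes on a set of $B$ of positive measure, and hence identically. So $z$ is stationary wherever $q\ne0$. The functions $h_l(B)=H_l(q^2J)$ are polynomials. For almost every $B$ under consideration,

$$\text{all } h_l(B)>0\quad\Longleftrightarrow\quad 1+n_+(B)\in S.\tag{5}$$

Let $O$ be an orthogonal matrix which diagonalizes some $B$ with all $h_l(B)>0$. Then none of the polynomials $x\mapsto h_l(O\operatorname{diag}(x)O^\top)$ is zero. Define

$$\mathcal S=\big\{s\in\{\pm1\}^{n-1}:\ 1+\#\{i:s_i=1\}\in S\big\}.$$

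By (5) and continuity, these polynomials are non-negative near the origin in every orthant from $\mathcal S$. For $s,s',s''\in\mathcal S$, Lemma 1 gives a small $x$ in the orthant $ss's''$ where all of them are positive. The $h_l$ are then positive on an open set of matrices of the same inertia, so (5) yields $ss's''\in\mathcal S$.

If $\mathcal S$ contains only constant vectors, then $S\subseteq\{1,n\}$. Otherwise, exchange two unequal entries of some $s\in\mathcal S$ to obtain $s'\in\mathcal S$. Multiplication by $ss'$ flips exactly two signs and preserves $\mathcal S$. Since $\mathcal S$ is invariant under permutations, flipping any two signs preserves it. Hence $S$ is a union of parity classes.

*Proof of sufficiency.* Put $C_\lambda=C-\lambda I$ and $P=I-w\nabla g^\top/(w^\top\nabla g)$. Consider

$$\dot w=-P\,\Phi\,C_\lambda w-\frac{g(w)}{w^\top\nabla g}\,w,\qquad \dot\lambda=\frac{w^\top C_\lambda w}{w^\top w},\tag{6}$$

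where $\Phi$ is taken from the table below. This is (1) with the inverse Jacobian replaced by another matrix.

At a zero point we have $C_\lambda w=0$ and $P\Phi w=0$. The linearization is therefore

$$\delta\dot w=-P\Phi C_\lambda\,\delta w-(I-P)\,\delta w,\qquad\delta\dot\lambda=-\delta\lambda .$$

The first map has the eigenvector $w$ with eigenvalue $-1$, and it acts on $\mathbb R^n/\mathbb Rw$ as $-\Phi C_\lambda$. At index $k$, write $\beta_i=\lambda_i-\lambda_k$. The remaining eigenvalues, for $i\ne k$, are as follows.

| $\Phi$ | Eigenvalues | Attractor exactly if |
|---|---|---|
| $-\lambda^{-1}I$ | $\beta_i/\lambda$ | $k=1$ |
| $\lambda^{-1}I$ | $-\beta_i/\lambda$ | $k=n$ |
| $(\operatorname{tr}C_\lambda)I$ | $-\beta_i\sum_j\beta_j$ | $k\in\{1,n\}$ |
| $\pm(\operatorname{tr}\operatorname{adj}C_\lambda)C_\lambda$ | $\mp\beta_i^2\prod_{j\ne k}\beta_j$ | $(-1)^{n-k}=\pm1$ |
| $C_\lambda$ | $-\beta_i^2$ | always |

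This covers all sets in (4). ∎

On the constraint surface, the first row reproduces the unit-length and unit-sum PCA rules of Möller (2020). Separating zero points by the sign of a determinant, as in the fourth row, is an idea from the global Newton method of Branin (1972).

### 3.2 Online PCA with Auxiliary Estimates

An online form is obtained by substituting $xx^\top$ for $C=E\{xx^\top\}$. This substitution is unbiased when the rule is affine in $C$. We therefore define an *online rule* as a system $\dot z=F(z,C)$ on an open subset of $\mathbb R^N$ which is $C^1$ in $z$ and affine in $C$. An arbitrary *output map*, independent of $C$, assigns a line in $\mathbb R^n$ and a number to each state.

For regular $C$, a *$k$-attractor* is an attractor whose output is the $k$-th eigenpair. Given a non-empty open set of pairs (line, positive number), call a regular $C$ *admissible* if its $k$-th eigenpair lies in this set. The rule *tracks* the $k$-th eigenpair if, for some such open set,

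* every admissible matrix has a $k$-attractor, and
* along every continuous path of admissible matrices, each $k$-attractor of the initial matrix extends to a continuous path of $k$-attractors.

The open set accommodates constraints such as the unit sum, which some eigenvectors cannot satisfy. Tracking is not required where any two eigenvalues coincide. The rule is *selective* if, for every regular $C$, all attractors are $k$-attractors.

**Theorem 2.** *Let $p\ge1$ and $h\ge2$ be integers with $p\le k-1$ and $ph\le n-k$. Put $b=\lceil p(1-1/h)\rceil$ and $M=n-1-p(h+1)$. If an online rule with $N$ state variables tracks the $k$-th eigenpair and*

$$N<n+b\,\big(M-\sqrt{2N}\big),\tag{7}$$

*then it has a $(k+2)$-attractor for some regular $C$. The same holds if all indices are counted from the smallest eigenvalue.*

**Corollary.** *Let $\kappa=\min\{k,n+1-k\}$, and let $N^*$ be the least number of state variables of a selective online rule which tracks the $k$-th eigenpair. For every integer $1\le j\le\kappa$,*

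$$jn\big(1-4\sqrt{j/n}\big)\ \le\ N^*\ \le\ \kappa n.\tag{8}$$

Taking $j=\kappa$ gives $N^*=(1-o(1))\kappa n$ for $\kappa=o(n)$. For $n\ge36$, taking $j=\min\{\kappa,\lfloor n/36\rfloor\}$ gives $N^*\ge jn/3$. So $N^*$ is of order $\kappa n$, uniformly in $k$.

We first record two consequences of tracking. By the implicit function theorem, the continuation of an attractor is locally unique. The pairs ($k$-attractor, admissible matrix) therefore project to the admissible matrices by a local homeomorphism which lifts all paths. Such a map between manifolds is a covering (do Carmo, 1976, §5-6). Hence:

**(P1)** For a continuous family of admissible matrices parametrized by a closed ball, $k$-attractors can be chosen continuously.

**(P2)** If a $k$-attractor $z$ remains stationary along a path of admissible matrices, it remains a $k$-attractor.

Applying (P1) to (3) with fixed $B$ gives a continuous injection $\omega\mapsto z$. By invariance of domain, tracking implies $N\ge n$.

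*Proof of the corollary from Theorem 2.* For the upper bound we use deflation. The state consists of $\kappa$ non-zero vectors, written as $l_iw_i$ with $l_i>0$ and $\|w_i\|=1$. Put

$$C_i=\pm C-(\operatorname{tr}C)\sum_{r<i}w_rw_r^\top,$$

$$\dot w_i=l_i^{-1}\big(C_iw_i-(w_i^\top C_iw_i)w_i\big),\qquad \dot l_i=w_i^\top Cw_i-l_i .$$

We take the plus sign if $\kappa=k$ and the minus sign otherwise. The output is $(\mathbb Rw_\kappa,l_\kappa)$.

At a stationary point the Jacobian is block triangular. It is stable exactly if each $w_i$ belongs to a strictly largest eigenvalue of $C_i$. By induction, this means that $(w_i,l_i)$ is the $i$-th eigenpair of $C$, counted from the top or from the bottom, respectively. The rule is thus selective and tracks.

For the lower bound, we may assume $k=\kappa$, $2\le j\le n/16$ and $N\le jn$. Take $p=j-1$ and $h=\lceil\sqrt{n/j}\,\rceil$. Then $ph\le\sqrt{jn}+j\le5n/16\le n-k$. A selective rule violates (7). If $M\ge\sqrt{2N}$, this gives

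$$N\ge n+p(1-1/h)\big(M-\sqrt{2N}\big)\ge jn-p\Big[\frac nh+\big(1+p(h+1)\big)+\sqrt{2N}\Big].$$

If $M<\sqrt{2N}$, the same inequalities follow from $N\ge n$. The three terms in the bracket are at most $1$, $3/2$ and $\sqrt2$ times $\sqrt{jn}$, respectively. This proves (8). ∎

### 3.3 Derivation of the Lower Bound

We now prove Theorem 2. Auxiliary variables can store information about $C$, so a fixed state is stationary only on an affine subspace of matrices. This subspace may miss the orthants needed in Lemma 1. We first find a state whose subspace leaves a cluster of eigenvalues sufficiently free, and then reach the orthants inside this subspace.

Assume the hypotheses of Theorem 2 and put $d=p(h+1)$, so that $d+M=n-1$. For a subspace $R\subseteq\mathbb R^d$, let $\mathrm{Sym}(R)$ be the span of all $tt^\top$ with $t\in R$. For $T\in\mathbb R^{M\times d}$, put $G_T=\binom{I}{T}$.

**Lemma 2.** *Let $L\subseteq\mathrm{Sym}_{d+M}$ be a linear subspace of codimension at most $N$. Call $T$ exceptional if $G_T^\top LG_T$ contains no space $\mathrm{Sym}(R)$ with $\operatorname{codim}R=b-1$. The exceptional $T$ form a semialgebraic set of codimension at least $b(M-\sqrt{2N})$.*

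The proof is in Appendix A. We also use three published results.

* **Waist theorem** (Gromov, 2003; Memarian, 2011). Every continuous map $S^e\to\mathbb R^N$ with $N\le e$ has a fiber whose $t$-neighborhood has, for all $t>0$, at least the volume of the $t$-neighborhood of an equatorial $S^{e-N}$. For $t\le1$ this volume is at least $ct^N$, with $c=c(e,N)>0$.
* **Tube bound** (Wongkew, 1993). The $t$-neighborhood of a bounded semialgebraic set of codimension $r$ has volume $\mathcal O(t^r)$.
* **Ostrowski's theorem** (Horn and Johnson, 1985, Theorem 4.5.9). For symmetric $X$ and invertible $K$, the ordered eigenvalues of $KXK^\top$ are those of $X$, multiplied by factors between the extreme eigenvalues of $KK^\top$.

#### Choice of the state

**Lemma 3.** *Let $X_0\in\mathrm{Sym}_d$ be simple with $n_+(X_0)=p$. There is a subspace $R\subseteq\mathbb R^d$ of codimension $b-1$ with the following property. For every compact set $\mathcal K\ni X_0$ of simple matrices in $X_0+\mathrm{Sym}(R)$, there are a state $z$ and an affine map $X\mapsto C[X]$ on $X_0+\mathrm{Sym}(R)$ such that:*

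*(a) $z$ is stationary for all $C[X]$.*

*(b) For $X\in\mathcal K$, the matrix $C[X]$ is regular, and the output of $z$ is its eigenpair of index $k+n_+(X)-p$.*

*(c) $z$ is an attractor for $C[X]$ whenever $X$ is joined to $X_0$ by a path in $\mathcal K$.*

*Proof.* Choose the coordinate $\omega$ in (3) so that its closed unit ball lies in the open set used for tracking. Fix a simple $D\in\mathrm{Sym}_M$ with $n_+(D)=k-1-p$ and with $\|D\|<\lambda$ throughout this ball. The matrices

$$U_T=G_T(I+T^\top T)^{-1/2},\qquad U'_T=\binom{-T^\top}{I}(I+TT^\top)^{-1/2}$$

together form an orthogonal matrix. Put

$$B_\varepsilon(T)=\varepsilon\,U_TX_0U_T^\top+U'_TD\,U_T'^{\top}.$$

For small $\varepsilon>0$, all $C(\omega,B_\varepsilon(T))$ are admissible.

Let $e=n+Md$. By (7) and $b\le d$, we have $N<e$. Let $\pi$ be the orthogonal projection of $S^e$ onto the unit ball of pairs $(\omega,T)$. By (P1), we can choose $k$-attractors continuously on this ball. We compose this choice with $\pi$ and apply the waist theorem. This gives a state $z_\varepsilon$ whose fiber $\Gamma_\varepsilon\subseteq S^e$ has $t$-neighborhoods of volume at least $ct^N$. The state determines its output, so $\omega$ takes a single value $\omega_\varepsilon$ on $\pi(\Gamma_\varepsilon)$.

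The equation $F(z_\varepsilon,C(\omega_\varepsilon,B))=0$ imposes $N$ affine conditions on $B$. Let $L_\varepsilon$ be the direction space of its solution set. It has codimension at most $N$.

Along a sequence $\varepsilon\to0$, we may assume that $\omega_\varepsilon\to\omega_0$, that $L_\varepsilon\to L$ in a Grassmannian, and that $\Gamma_\varepsilon\to\Gamma$ in the Hausdorff metric. The $t$-neighborhood of $\Gamma$ then has volume at least $c(t/2)^N$.

Let $\mathcal E$ be the exceptional set of $L$. By Lemma 2 and (7), the semialgebraic set $\pi^{-1}(\{\omega_0\}\times\mathcal E)$ has codimension greater than $N$ in $S^e$. By the tube bound, it cannot contain $\Gamma$. Hence there are points $(\omega_\varepsilon,T_\varepsilon)\in\pi(\Gamma_\varepsilon)$ with $T_\varepsilon\to T_0\notin\mathcal E$.

Since $U_{T_0}$ and $G_{T_0}$ differ by an invertible right factor, there are a subspace $R$ of codimension $b-1$ and a linear map $E:\mathrm{Sym}(R)\to L$ with $U_{T_0}^\top E(Y)U_{T_0}=Y$. Let $E_\varepsilon$ be $E$ followed by the orthogonal projection onto $L_\varepsilon$. Then $E_\varepsilon\to E$. We put $z=z_\varepsilon$ and

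$$C[X]=C\big(\omega_\varepsilon,\ B_\varepsilon(T_\varepsilon)+\varepsilon E_\varepsilon(X-X_0)\big).\tag{9}$$

Property (a) holds by the definition of $L_\varepsilon$. In the basis $(U_{T_\varepsilon},U'_{T_\varepsilon})$, the second argument in (9) is

$$\begin{pmatrix}\varepsilon(X+o(1))&\mathcal O(\varepsilon)\\ \mathcal O(\varepsilon)&D+\mathcal O(\varepsilon)\end{pmatrix},$$

uniformly on $\mathcal K$. A congruence tending to the identity removes the off-diagonal blocks and changes the upper left block by $\mathcal O(\varepsilon^2)$. By Ostrowski's theorem, the eigenvalues are those of $\varepsilon X$ and of $D$, up to factors $1+o(1)$. This proves (b) for small $\varepsilon$.

Along a path in $\mathcal K$ starting at $X_0$, the value $n_+(X)=p$ is constant, so $C[X]$ is admissible. Now (c) follows from (P2). ∎

#### Separation of scales

Paths in Lemma 3 must avoid multiple eigenvalues. We achieve this by placing groups of eigenvalues on different scales. Divide the $d$ coordinates into $p$ blocks of size $h+1$, and put

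$$\bar X=\operatorname{diag}(\Lambda,\dots,\Lambda),\qquad\Lambda=\operatorname{diag}(1,-1,-2,\dots,-h).$$

If all leading block minors of $X$ are non-zero, block elimination gives $X=K\operatorname{diag}(\Pi_1,\dots,\Pi_p)K^\top$, with $K$ unit lower block triangular. We call $X$ *split* if, in addition, every pivot block $\Pi_i$ is simple. The split matrices are the complement of the zero set of a polynomial.

Let $\Theta=\operatorname{diag}(\theta I,\theta^2I,\dots,\theta^pI)$. As $\theta\to0$, we have $\Theta K\Theta^{-1}\to I$. By Ostrowski's theorem, the eigenvalues of $\Theta X\Theta$ are those of the matrices $\theta^{2i}\Pi_i$, up to factors $1+o(1)$. Hence $\Theta X\Theta$ is simple for small $\theta$, uniformly on compact sets of split matrices.

**Lemma 4.** *Let $R\subseteq\mathbb R^d$ have codimension less than $p(1-1/h)$. There is an affine map $x\mapsto X(x)$ from $\mathbb R^3$ to $\bar X+\mathrm{Sym}(R)$, with $X(1,-1,-1)=\bar X$, such that for all small $x$ outside a proper algebraic subset:*

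*(a) $X(x)$ is split, and $n_+(X(x))=p-1+\#\{i:x_i>0\}$.*

*(b) If exactly one $x_i$ is positive, then $X(x)$ is joined to $\bar X$ by a path of split matrices in $\bar X+\mathrm{Sym}(R)$.*

The proof is in Appendix B.

#### The additional attractor

*Proof of Theorem 2.* For small $\theta$, apply Lemma 3 to $X_0=\Theta\bar X\Theta$ and call the resulting subspace $R_\theta$. Along a sequence $\theta\to0$, the subspaces $\Theta^{-1}R_\theta$ converge to some $R$ of codimension $b-1<p(1-1/h)$. Choose orthogonal matrices $O_\theta\to I$ with $O_\theta R=\Theta^{-1}R_\theta$. The affine map

$$\psi_\theta(X)=\Theta\big(\bar X+O_\theta(X-\bar X)O_\theta^\top\big)\Theta$$

sends $\bar X+\mathrm{Sym}(R)$ to $X_0+\mathrm{Sym}(R_\theta)$, and $\bar X$ to $X_0$.

Exhaust the split matrices in $\bar X+\mathrm{Sym}(R)$ by compact sets $\mathcal K_\nu\ni\bar X$, each contained in the interior of the next. For each $\nu$, choose $\theta$ from our sequence so small that $\psi_\theta(X)$ is simple and has the inertia of $X$ for all $X\in\mathcal K_\nu$. Lemma 3, applied to $\psi_\theta(\mathcal K_\nu)$, gives a state $z_\nu$ and a map $C[\cdot]$. With $X(x)$ from Lemma 4, put

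$$C_\nu(x)=C[\psi_\theta(X(x))],\qquad h_{l,\nu}(x)=H_l\big(J(z_\nu,C_\nu(x))\big).$$

The Jacobian is affine in $x$, so the degrees of the polynomials $h_{l,\nu}$ are bounded independently of $\nu$. They are non-zero, being positive at $(1,-1,-1)$. We divide each by the norm of its coefficient vector and pass to a subsequence along which they converge to non-zero polynomials $h_l$.

Each path in Lemma 4(b) lies in $\mathcal K_\nu$ for large $\nu$. By Lemma 3(c) and continuity, all $h_l$ are therefore non-negative near the origin in the orthants $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. The product of these sign vectors is $(+,+,+)$. By Lemma 1, all $h_l$ are positive at some small $x$ with positive entries. We can choose it outside the algebraic subset of Lemma 4.

For large $\nu$, all $h_{l,\nu}(x)$ are positive and $X(x)\in\mathcal K_\nu$. By (2) and Lemma 3(a), $z_\nu$ is an attractor for $C_\nu(x)$. Since $n_+(X(x))=p+2$, Lemma 3(b) shows that $C_\nu(x)$ is regular and that $z_\nu$ is a $(k+2)$-attractor.

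For indices counted from the smallest eigenvalue, replace $B$ by $-B$ in (3). ∎

## 4 SVD

Let $A\in\mathbb R^{m\times n}$ with $m\ge n\ge2$, and let $g_1,g_2$ be transversal constraints. As in the unit-sum case of Möller (2020), the state is $z=(u,v,\sigma,\rho)$, and the zero points satisfy

$$Av=\sigma u,\qquad A^\top u=\rho v,\qquad g_1(u)=g_2(v)=0.$$

For almost every $A$, the product $\sigma\rho$ at a zero point is the square of one of $n$ distinct positive singular values. This defines its index. Rational rules and selection are defined as in Section 3.1, with almost every $A$ in place of almost every positive definite $C$.

**Theorem 3.** *For any two transversal constraints, the non-empty index sets selected by rational SVD rules are exactly those in (4).*

*Proof.* For necessity, fix unit vectors $\tilde u,\tilde v$ and a number $\mu>0$. In orthonormal bases starting with these vectors, the matrices with this singular triple are $\mu\oplus A'$, where $A'\in\mathbb R^{(m-1)\times(n-1)}$. The map $(\tilde u,\tilde v,\mu,A')\mapsto A$ is a local diffeomorphism if $\mu$ is not a singular value of $A'$. It replaces (3) in the Fubini argument.

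As before, we obtain polynomials $h_l(A')$ which, almost everywhere, are all positive exactly if the index lies in $S$. Let $O_1,O_2$ contain the singular vectors of some $A'$ at which they are all positive, and substitute

$$A'=O_1\operatorname{diag}(\mu+x_1,\dots,\mu+x_{n-1})\,O_2^\top .$$

The resulting polynomials in $x$ are non-zero. For small $x$ with non-zero entries, the index is $1+\#\{i:x_i>0\}$. The rest of the necessity proof of Theorem 1 applies unchanged.

For sufficiency, let $v$ follow the vector equation in (6) with $C=A^\top A$, $\lambda=\sigma\rho$ and $g=g_2$. Let $P_1$ be the projector $P$ formed from $u$ and $g_1$, and put

$$\dot u=\sigma^{-1}P_1(Av-\sigma u)-\frac{g_1(u)}{u^\top\nabla g_1}u,\qquad\dot\sigma=\frac{u^\top Av}{u^\top u}-\sigma,\qquad\dot\rho=\frac{u^\top Av}{v^\top v}-\rho .$$

At a zero point, the Jacobian is block triangular in the order $v,u,\sigma,\rho$. Its first diagonal block is the one computed in Section 3.1. The others are $-I$, $-1$ and $-1$. The table in Section 3.1 therefore yields all sets in (4). ∎

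## 5 Discussion

### 5.1 Stabilization and Selection

Approximating the Jacobian sacrifices the exactly equal convergence speed of the Newton flow. For rational rules this cannot be avoided. Suppose that a rational rule selects $S\ne\emptyset$ and that, for almost every $C$, its Jacobian has only the eigenvalue $-1$ at the selected zero points. In the proof of Theorem 1, the identity $\det(tI-J)=(t+1)^{n+1}$ is then rational in $B$ and holds on a set of positive measure. It holds wherever $J$ is defined, so $S$ contains every index.

Möller (2022, Section 6) shows that freezing the exact Hessian at an arbitrary desired eigenpair makes only that eigenpair stable. This is compatible with Theorem 1, because the frozen matrix contains the desired eigenpair and is not rational in $C$.

The cost in (8) comes from excluding the other eigenpairs. Stabilization and tracking alone take only $2n$ variables. With the state $(lw,y)$, where $l>0$, $\|w\|=1$ and $y\in\mathbb R^n$, consider the online rule

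$$\dot w=-(I-ww^\top)(C-lI)y,\qquad\dot y=(C-lI)w-y,\qquad\dot l=w^\top Cw-l .$$

At any eigenpair of a regular $C$, with $y=0$, the eigenvalues of the Jacobian are $-1$ (twice) and the roots of $t^2+t+\beta_i^2$. This rule therefore tracks every eigenpair.

### 5.2 Limitations

All results concern linearly stable stationary points. They do not cover rules whose auxiliary variables keep oscillating, or stationary points which are stable only through non-linear terms. For the rules constructed here we claim only local stability.

The impossibility proofs use distinct but closely spaced eigenvalues. They do not restrict rules intended only for data with prescribed spectral gaps. If $\kappa$ is proportional to $n$, the bounds (8) determine $N^*$ only up to a constant factor.

Tracking cannot simply be dropped from the corollary, because a disconnected state space can store a matrix in a discrete label. To see this, enumerate the symmetric matrices with rational entries as $\Phi_1,\Phi_2,\dots$. Let one extra variable relax to an integer label $i$, and put

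$$\dot w=-P\Phi_iPCw,\qquad \dot l=w^\top Cw-l,\qquad P=I-ww^\top.$$

Admit only states for which the compression $\Phi'$ of $\Phi_i$ to $w^\perp$ is non-singular with $n_+(\Phi')=k-1$. Stationary points are eigenpairs, and the relevant Jacobian block is $-\Phi'B$. If it is stable, then $B+t\Phi'^{-1}$ is non-singular for all $t\ge0$, so $n_+(B)=k-1$. Conversely, at index $k$ a label with $\Phi'$ close to $B$ gives an attractor. This artificial rule has $n+1$ variables, is selective, and has an attractor for every regular $C$, but a suitable label must be supplied in advance.

## 6 Conclusion

Under any transversal constraint, rational replacements of the Jacobian in the Newton zero-finding framework can select exactly the index sets (4), for both PCA and SVD. For $n\ge4$, a rational rule for a single interior eigenpair therefore needs additional estimates. Among online PCA rules which are selective and track their eigenpair, deflation minimizes the number of state variables up to a constant factor. It is asymptotically optimal when the eigenpair lies $o(n)$ positions from either end of the spectrum.

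## A Dimension of the Exceptional Set

We prove Lemma 2. Let $W=L^\perp$ with respect to the trace inner product, so $\dim W\le N$. The orthogonal complement of $G_T^\top LG_T$ is

$$W_T=\{Y\in\mathrm{Sym}_d:\ G_TYG_T^\top\in W\}.$$

Thus $G_T^\top LG_T$ contains $\mathrm{Sym}(R)$ exactly if $t^\top Yt=0$ for all $t\in R$ and $Y\in W_T$.

By the Tarski–Seidenberg theorem, the exceptional set is semialgebraic. It can be partitioned into finitely many smooth manifolds on which $\dim W_T$ is constant (Bochnak et al., 1998). Along each of them, $W_T$ varies continuously. Fix a point $T_0$ of one such manifold, with tangent space $\mathcal T\subseteq\mathbb R^{M\times d}$. It suffices to bound the codimension of $\mathcal T$.

**A condition on the tangent space.** Let $\Delta\in\mathcal T$ and $Y\in W_{T_0}$. Choose a curve $T(s)=T_0+s\Delta+o(s)$ in the manifold, and $Y(s)\in W_{T(s)}$ with $Y(s)\to Y$. The matrix $V=(-T_0,\ I)$ satisfies $VG_{T(s)}=T(s)-T_0$. Therefore

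$$(T(s)-T_0)\,Y(s)\,(T(s)-T_0)^\top\in VWV^\top.$$

Dividing by $s^2$ and letting $s\to0$ gives $\Delta Y\Delta^\top\in VWV^\top$. Hence

$$\dim\operatorname{span}\{\Delta Y\Delta^\top:\ \Delta\in\mathcal T,\ Y\in W_{T_0}\}\le N.\tag{10}$$

**Reduction to nested rows.** We use a degeneration familiar from initial ideals (Eisenbud, 1995, Chapter 15). The subspaces of dimension $\dim\mathcal T$ which satisfy (10) form a closed subset of the Grassmannian. This subset is invariant under left multiplication by invertible matrices.

Multiply $\mathcal T$ by $\operatorname{diag}(s,s^2,\dots,s^M)$ and let $s\to0$. An echelon basis shows that the limit has the form

$$\{\Delta:\ \text{row } i \text{ of }\Delta\text{ lies in }R_i,\ i=1,\dots,M\}\tag{11}$$

with subspaces $R_i\subseteq\mathbb R^d$. Among the spaces (11) of dimension $\dim\mathcal T$ which satisfy (10), choose one that minimizes $\sum_i i\dim R_i$.

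For $i<j$, add $\tau$ times row $j$ to row $i$ and let $\tau\to\infty$. In the limit, $(R_i,R_j)$ is replaced by $(R_i+R_j,\ R_i\cap R_j)$. This lowers the sum unless $R_j\subseteq R_i$. Hence $R_1\supseteq\dots\supseteq R_M$.

**Counting.** Suppose that $t^\top Yt\ne0$ for some $t\in R_i$ and $Y\in W_{T_0}$. The space (11) contains $\Delta=yt^\top$ for every $y$ supported on the first $i$ coordinates. The span in (10) then contains all such $yy^\top$. So $i(i+1)/2\le N$, and $i<\sqrt{2N}$.

For $i\ge\sqrt{2N}$ we therefore have $\mathrm{Sym}(R_i)\subseteq G_{T_0}^\top LG_{T_0}$. Since $T_0$ is exceptional, $\operatorname{codim}R_i\ge b$ for these $i$. There are at least $M-\sqrt{2N}$ of them, so

$$\operatorname{codim}\mathcal T=\sum_i\operatorname{codim}R_i\ge b\big(M-\sqrt{2N}\big).\qquad∎$$

## B Paths of Split Matrices

We prove Lemma 4.

**Removal of blocks.** For a set $\mathcal I$ of blocks, let $\mathbb R^{\mathcal I}$ be the corresponding coordinate subspace. Let $a_{\mathcal I}$ be the codimension of $R\cap\mathbb R^{\mathcal I}$ in $\mathbb R^{\mathcal I}$. Choose a minimal set $\mathcal I$ with $a_{\mathcal I}<|\mathcal I|(1-1/h)$. It is non-empty.

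Suppose that the orthogonal complement of $R\cap\mathbb R^{\mathcal I}$ in $\mathbb R^{\mathcal I}$ contained a non-zero vector supported on one block. Removing this block would lower $a_{\mathcal I}$ by at least $1$, contradicting minimality.

We perturb $\bar X$ only by elements of $\mathrm{Sym}(R\cap\mathbb R^{\mathcal I})$. The other blocks remain decoupled copies of $\Lambda$, each with one positive eigenvalue. We may therefore omit them and assume that $a=\operatorname{codim}R<p(1-1/h)$ and that

$$R^\perp\text{ contains no non-zero vector supported on a single block.}\tag{12}$$

**Avoidance of multiple eigenvalues.** Let $\mathcal N$ be the open set of all $X\in\bar X+\mathrm{Sym}(R)$ whose leading block minors are non-zero. We show that each pivot map $\Pi_i:\mathcal N\to\mathrm{Sym}_{h+1}$ is a submersion.

Let $E_i$ be the $d\times(h+1)$ matrix which is the identity in block $i$, is zero in later blocks, and for which $XE_i$ vanishes in earlier blocks. Then $\Pi_i=E_i^\top XE_i$. The derivative of $E_i$ is supported on the earlier blocks, so the derivative of $\Pi_i$ in direction $Y$ is $E_i^\top YE_i$.

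This derivative maps $\mathrm{Sym}(R)$ onto $\mathrm{Sym}_{h+1}$ unless some non-zero vector $v=E_ic$ lies in $R^\perp$. For such a vector, $\bar Xv=Xv$ vanishes in the earlier blocks. Since $\bar X$ is diagonal and non-singular, $v$ vanishes there as well. Then $v$ is supported on block $i$, contradicting (12).

Symmetric matrices with a multiple eigenvalue form an algebraic set of codimension $2$. The non-split matrices in $\mathcal N$ thus form a relatively closed semialgebraic set of codimension at least $2$. Removing such a set does not disconnect any component. It is therefore enough to construct paths in $\mathcal N$.

**Choice of three directions.** Let $R_+$ and $R_-$ consist of the vectors in $R$ supported on the positive and on the negative diagonal positions of $\bar X$, respectively. Then $\dim R_+\ge p-a$ and $\dim R_-\ge ph-a$. Let $R^j_\pm$ be the subspaces of vectors supported on the first $j$ blocks.

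The increments $\dim R_+^j-\dim R_+^{j-1}$ are $0$ or $1$, and at most $a$ of them are $0$. The increments for $R_-$ are at most $h$, and at most $a/(h-1)$ of them are smaller than $2$. Since $a+a/(h-1)<p$, some $j$ has increment $1$ for $R_+$ and at least $2$ for $R_-$.

Choose $t_1\in R_+^j$ and $t_2,t_3\in R_-^j$ whose parts in block $j$ are linearly independent. Put $V=(t_1,t_2,t_3)$. By scaling $t_1$ and recombining $t_2,t_3$, we arrange that $\tilde V=|\bar X|^{-1/2}V$ has orthonormal columns. With $\Sigma=\operatorname{diag}(1,-1,-1)$, define

$$X_Z=\bar X+V(Z-\Sigma)V^\top,\qquad Z\in\mathrm{Sym}_3 .$$

This matrix is diagonally congruent to

$$\operatorname{sgn}(\bar X)+\tilde V(Z-\Sigma)\tilde V^\top,\qquad\text{where }\operatorname{sgn}(\bar X)\tilde V=\tilde V\Sigma.\tag{13}$$

**Leading minors.** Consider the part of (13) formed by the first $i$ blocks. For $i\ge j$, it is orthogonally similar to the direct sum of $Z$ and a fixed diagonal matrix with entries $\pm1$. In particular,

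$$n_+(X_Z)=p-1+n_+(Z).\tag{14}$$

For $i<j$, the truncation of $\tilde V$ has operator norm less than $1$, because no non-zero combination of its columns vanishes in block $j$. Hence there is a $\delta>0$ such that all these parts are non-singular whenever $\|Z-\Sigma\|\le1+\delta$.

It follows that $X_Z\in\mathcal N$ for $Z=\tau\Sigma$ with $0<\tau\le1$, and for all non-singular $Z$ with $\|Z\|\le\delta$. The matrices $Z$ with $\|Z\|\le\delta$, one positive eigenvalue and two negative eigenvalues form a path-connected set, since $SO(3)$ is connected. All corresponding $X_Z$ are therefore joined to $\bar X=X_\Sigma$ within $\mathcal N$.

Finally, put $X(x)=X_{\operatorname{diag}(x)}$. Since $X(1,-1,-1)=\bar X$ is split, $X(x)$ is split outside a proper algebraic set. Statement (a) follows from (14). Statement (b) follows from the paths just constructed and the avoidance of multiple eigenvalues. ∎
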